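# Tracking the Slowest Equilibrium of Online Aggregative Games Over Time-Varying Digraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— An aggregative game with a coupled constraint usually has many generalized Nash equilibria (GNEs), and some GNE sequences move far less than others. This paper asks whether online players can profit from the slowest sequence without knowing which one it is. The error is the cumulative distance to the GNE sets over $T$ rounds. The number of players $N\ge2$ and the dimensions are fixed, the games are chosen in advance, and messages and computation are unrestricted. Over $B$-connected digraphs, if some GNE sequence has path length at most $V\in[1,T/B]$, the minimax expected error is $\Theta\big(BV\sqrt{\log(2T/(BV))}\big)$. The upper bound needs no monotonicity, while the lower bound holds for strongly monotone games. Randomization is essential. For a class of strongly monotone markets with a linear aggregate of dimension $d<N$, and for fixed $B$, the deterministic minimax error is $T^{d/(d+1)}V^{1/(d+1)}$ up to a logarithmic factor.**

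## I. INTRODUCTION

In an online aggregative game (AG), each cost depends on the player's own decision and on an aggregate of all decisions. Costs and constraints are disclosed only after play. Zuo and Deng [1] formulated such games over time-varying unbalanced digraphs and measured their difficulty by the path length $V_T$ of the GNE sequence. Their definition admits every GNE, and strong monotonicity does not make the GNE unique [2]. The choice matters. In the electricity market of [1] with demand held at its mean, the variational GNE travels a distance of order $T$, while another GNE never moves (Section IV).

The tracking results that we know fix the selection beforehand. The algorithms of [3], [4] follow the variational GNE, with regret $O(T^{7/8}+T^{5/6}\sqrt{V_T})$ in [4]. The algorithm of [5] follows a variational GNE that minimizes a prescribed function. With unrestricted messages a prescribed selection is easy to follow: replaying its last known value gives error $O(B(1+V_T))$. The slowest sequence cannot be replayed, because it depends on future games.

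The closest tools come from competitive analysis. Convex sets can be chased with a ratio depending only on the dimension [6], but GNE sets need not be convex. Arbitrary sets lead to a metrical task system [7] on a grid of $M=\mathrm{poly}(T)$ points. There the ratio $O(\log^2M)$ is attainable [8], and $\Omega(\log M)$ is unavoidable on every metric [9]. Our players must predict the next set but do not pay for moving, and their optimal ratio turns out to lie below this barrier.

The contributions are as follows.

- We give a randomized algorithm whose expected error is $O(B(1+V_T^\circ\sqrt{\log 2T}))$, where $V_T^\circ$ is the length of the slowest GNE sequence. For regular games it bounds the regret and violation of [1], taken against the GNEs nearest to the decisions.
- Given a budget $V\in[1,T/B]$ for $V_T^\circ$, we determine the minimax expected error up to a constant, jointly in $T$, $V$ and $B$.
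- We show that deterministic players incur polynomial error. For market games we find its exact exponent, which is set by the dimension of the aggregate.

These results concern what is attainable in principle. Unlike the gradient methods of [1], [3], [4], our algorithm relays the revealed functions, and we make no claim of computational efficiency.

Section II states the problem, Section III gives the algorithm and the bounds, Section IV treats the electricity market, and Section V concludes.

## II. PRELIMINARIES AND FORMULATION

### A. Preliminaries

*a) Notations:* $\|\cdot\|$ and $\mathrm{dist}$ are Euclidean, $\mathbf 1$ is the vector of ones, and $e_a$ is a coordinate vector. Positive constants $c,C$ may depend on $N$, the dimensions, the decision sets, the aggregation maps and the constants in the assumptions. They never depend on $T$, $B$, $V$ or the parameter $K$ below.

*b) Hoffman's bound* [10]: For every matrix $A$ there is $H_A$ such that $\mathrm{dist}(x,\{y:Ay\le b\})\le H_A\|[Ax-b]_+\|$ for all $x$ and all $b$ for which this polyhedron is nonempty.

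### B. Problem Formulation

In round $t$, player $i$ chooses $x_t^i\in\Omega_i\subset\mathbb R^n$. It then learns its constraint function $g_t^i:\mathbb R^n\to\mathbb R^m$ and its cost function
$$f_t^i(x)=J_t^i(x^i,\sigma(x)),\qquad \sigma(x)=\frac1N\sum_{j=1}^N\psi_j(x^j)\in\mathbb R^d.$$
Finally it sends arbitrary messages to its out-neighbors in a digraph $\mathcal G_t$. The set $\Omega=\prod_i\Omega_i$, the maps $\psi_i$ and the numbers $N,B,T$ are public. The games and graphs are fixed before play.

*Definition 1:* A point $x\in\Omega$ is a GNE at time $t$ if $\sum_ig_t^i(x^i)\le0$ and no player can lower its cost by a unilateral move in $\Omega_i$ that preserves this inequality. The set of GNEs is $\mathcal S_t$.

*Assumption 1:* Each $\Omega_i$ is convex and compact, and each $\mathcal S_t$ is nonempty.

*Assumption 2:* The union of any $B$ consecutive graphs is strongly connected.

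The main upper bound needs only these two assumptions. The next one collects the regularity used in [1]. As there, $\nabla J_t^i(x^i,\nu)$ is the marginal cost, which equals $\nabla_{x^i}f_t^i(x)$ at $\nu=\sigma(x)$.

*Assumption 3 (regular games):* The functions $f_t^i,g_t^i$ are convex and differentiable in $x^i$, with uniformly bounded gradients. The map $\nabla J_t^i(x^i,\cdot)$ is $L$-Lipschitz. The pseudo-gradient $(\nabla_{x^i}f_t^i)_i$ is $\mu$-strongly monotone.

*Assumption 4 (market games):* We have $n=m=1$, $g_t^i(x^i)=D_t^i-x^i$, and $\sigma(x)=\Psi x$ for a matrix $\Psi$. Each $\nabla J_t^i(\cdot,\nu)$ is continuous and $\mu$-strongly increasing.

The error and the slowest path length are
$$Err(T)=\sum_{t=1}^T\mathrm{dist}(x_t,\mathcal S_t),\qquad V_T^\circ=\inf_{y_t\in\mathcal S_t}\sum_{t=1}^{T-1}\|y_{t+1}-y_t\|.$$
The regret and violation of [1], for a GNE sequence $x_t^*$, are
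$$Reg_i(T)=\sum_t\big(f_t^i(x_t^i,x_t^{-i*})-f_t^i(x_t^*)\big),\qquad Rg(T)=\Big\|\Big[\sum_{t,i}g_t^i(x_t^i)\Big]_+\Big\|.$$
Take $x_t^*\in\mathcal S_t$ nearest to $x_t$, up to $1/T$. The gradient bounds of Assumption 3 then give
$$\max\{Reg_i(T),Rg(T)\}\le C(1+Err(T)).\tag{1}$$

*Remark 1:* One cannot ask for small regret against every GNE sequence. Take $N=2$, $\Omega_i=[0,1]$, $f^i=(x^i+1)^2$ and $g^i=\frac12-x^i$. Measure $Reg_1$ against the GNE $(0,1)$ and $Reg_2$ against the GNE $(1,0)$. Then $Reg_1+Reg_2+2Rg\ge2T$ for all decisions.

This game also shows that the bounds stated in [1] need further hypotheses. Run Algorithm 1 of [1] from $x_0=0$ with uniform weights. While $x_t=0$, its dual update is $u_{t+1}=(1-\gamma_t^2)u_t+\gamma_t/2$. By induction the price $\gamma_tu_t$ is at most $1/2$, which is below the marginal cost $2$. Hence $x_t=0$ forever and $Rg(T)=T$, although the game is static. We use no bound from [1].

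## III. MAIN RESULTS

### A. Distributed Online Learning Algorithm Design

Let $k=Nn$ and $r_j=2^{-j}$, and fix an integer $K\ge1$. Let $\mathcal X$ be a maximal subset of $\Omega$ with pairwise distances at least $r_K$. Put $\chi(z)=\cos z$ for $|z|<\pi/2$ and $\chi(z)=0$ otherwise, and define the barrier
$$U(z)=-4\sum_{a=1}^k\log\chi(z_a)\in[0,\infty].$$

We turn a function $W:\mathcal X\to\mathbb R$ into a random point by fixing its location one scale at a time. For $j\le K$, let $\lambda_j$ be $r_j^{-k}$ times Lebesgue measure on $\mathbb R^k$. Let $\lambda_{K+1}$ be counting measure on $\mathcal X$. Writing $p_{K+1}=x$, define
$$u_{K+1}(p_1,\dots,p_K,x)=-W(x)-\sum_{j=1}^Kr_jU\Big(\frac{x-p_j}{r_j}\Big),\tag{2}$$
$$u_{j-1}(p_1,\dots,p_{j-1})=r_j\log\int e^{u_j/r_j}\,d\lambda_j(p_j),\qquad j=K+1,\dots,1.\tag{3}$$
Draw $p_1,\dots,p_K$ and $X=p_{K+1}$ in turn, with conditional densities $q_j=e^{(u_j-u_{j-1})/r_j}$ with respect to $\lambda_j$. Call the resulting law $\mathbb P_W$, and put $\Phi(W)=-u_0$.

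Let $\Lambda=C_0\sqrt K$, with $C_0\ge1$ from Lemma 2. The points from which $W$ has no steep descent form the set
$$G(W)=\big\{x\in\mathcal X:\ W(x)-W(y)\le\tfrac\Lambda2\|x-y\|\ \text{ for all }y\in\mathcal X\big\}.$$

**Algorithm 1** (player $i$)

*Initialization:* $\tau=NB$, and $w_s=0$ on $\mathcal X$ for $s\le0$.

*For $t=1,\dots,T$:*

1. If $t\le\tau$, play any point of $\Omega_i$ and go to step 4.
2. With $s=t-\tau$, compute
$$w_s(x)=\min_{y\in\mathcal X}\{w_{s-\tau}(y)+\mathrm{dist}(y,\mathcal S_s)+\|x-y\|\}.\tag{4}$$
3. Using the random number $\zeta_s$, draw $X_t$ from the law of $X$ under $\mathbb P_{\Lambda w_s}$, conditioned on $X\in G(\Lambda w_s)$. Play the $i$th block of $X_t$.
4. Forward the new functions and everything received so far. Player 1 attaches a fresh uniform random number $\zeta_t$.

By Assumption 2, each item reaches a new player in every $B$ rounds until all players have it. So all players know $\mathcal S_s$ and $\zeta_s$ in time. Using the same sampling rule, they obtain the same $X_t$.

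*Remark 2:* Recursion (4) is a work function [7], interleaved to absorb the delay as in [11]. Exponential weights with one temperature per scale appear in [8], [12], and (3) has the form of the Parisi recursion [13]. What we add is Lemma 2. Because the windows in (2) slide freely, their $K$ slopes cancel like martingale increments, and $\Lambda$ can be of order $\sqrt K$ instead of $K$.

### B. Performance Analysis

*Lemma 1:* The functional $\Phi$ is nondecreasing, and $\min W-C\le\Phi(W)\le\min W$. For every 1-Lipschitz $h:\mathcal X\to[0,\infty)$,
$$\Phi(W+h)-\Phi(W)\ge c\,\mathbb E_Wh(X).$$

*Proof:* See Appendix A. ∎

*Lemma 2:* There is $C_0$, depending only on $k$ and $\operatorname{diam}\Omega$, such that $\mathbb P_W(X\in G(W))\ge1/2$ for all $K$ and $W$.

*Proof:* See Appendix B. ∎

*Theorem 1:* Under Assumptions 1 and 2, Algorithm 1 satisfies
$$\mathbb E\,Err(T)\le C\big[B+\sqrt K\,(BV_T^\circ+2^{-K}T)\big].$$

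*Proof:* Define $w_t$ by (4) for all $t\le T$. These functions are deterministic, nonnegative and 1-Lipschitz, and hence $w_t\ge w_{t-\tau}$. Fix $t>\tau$ and put $W=\Lambda w_{t-\tau}$ and $h=(w_t-w_{t-\tau})/2$. Then $h$ is nonnegative and 1-Lipschitz.

If $x\in G(W)$, then $w_{t-\tau}(y)\ge w_{t-\tau}(x)-\frac12\|x-y\|$ for all $y$. Therefore
$$2h(x)\ge\min_y\{\mathrm{dist}(y,\mathcal S_t)+\tfrac12\|x-y\|\}\ge\tfrac12\mathrm{dist}(x,\mathcal S_t).$$
Since $W+h\le\Lambda w_t$, Lemmas 1 and 2 give
$$\mathbb E\,\mathrm{dist}(X_t,\mathcal S_t)\le8\,\mathbb E_Wh(X)\le C\big[\Phi(\Lambda w_t)-\Phi(\Lambda w_{t-\tau})\big].$$

Consider a residue class modulo $\tau$ with $T'$ rounds, the last being $t'$. Its terms telescope to at most $C(1+\Lambda\min w_{t'})$. Rounding a GNE sequence to $\mathcal X$ moves each point by at most $r_K$, so (4) gives $\min w_{t'}\le V_T^\circ+3r_KT'$. Sum over the classes, and add $\tau\operatorname{diam}\Omega$ for the first rounds. ∎

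*Corollary 1:* Let Assumptions 1 and 2 hold.

(i) The choice $K=\lceil2\log_2 2T\rceil$ gives $\mathbb E\,Err(T)\le CB(1+V_T^\circ\sqrt{\log 2T})$.

(ii) If $V_T^\circ\le V$ and $1\le V\le T/B$, the choice $K=\lceil\log_2(2T/(BV))\rceil$ gives $\mathbb E\,Err(T)\le CR$, where
$$R=BV\sqrt{\log(2T/(BV))}.$$

Under Assumption 3, the same bounds hold for the expected regret and violation in (1).

### C. Lower Bound

Strong monotonicity puts little restriction on the shape of a GNE set. Let $d<N$, let $Q\subset[1,2]^d$ be nonempty and closed, and let $\theta\in\{0,1\}$. Define a game $\Gamma(Q,\theta)$ as follows.

The decision sets are $\Omega_i=[0,2]$ for $i\le d$, $\Omega_i=\{0\}$ for $d<i<N$, and $\Omega_N=[-3d,3d]$. The aggregate is $\sigma(x)=(x^1,\dots,x^d)$, and $g^i=-x^i$. With $\kappa=(2+\sqrt d)^{-2}$, the costs are
$$J^i=(x^i+1)^2\quad(i<N),\qquad J^N=\tfrac\kappa2\big(x^N+\mathbf 1^T\nu-b(\nu)\big)^2,$$
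$$b(\nu)=\mathrm{dist}(\nu,Q)+\theta[1-\nu_1]_+.$$

*Lemma 3:* The game $\Gamma(Q,\theta)$ satisfies Assumptions 1, 3 and 4 with constants independent of $Q$ and $\theta$. Its GNE set is
$$\mathcal S=\{(\nu,0,-\mathbf 1^T\nu):\nu\in Q\}\cup\{(0,0,\mathrm{dist}(0,Q)+\theta)\}.$$
For every $x$ and $Q$, at least one value of $\theta$ gives
$$\mathrm{dist}(x,\mathcal S)\ge\min\{\mathrm{dist}(\sigma(x),Q),\tfrac12\}.\tag{5}$$

*Proof:* The map $b(\nu)-\mathbf 1^T\nu$ is $\kappa^{-1/2}$-Lipschitz. For two profiles differing by $\Delta$ in $\sigma$ and by $\delta$ in $x^N$, the monotonicity form is therefore at least
$$2\|\Delta\|^2+\kappa\delta^2-\sqrt\kappa\,|\delta|\|\Delta\|\ge\tfrac\kappa2(\|\Delta\|^2+\delta^2).$$
The other regularity conditions are immediate, because $x^N$ does not enter $\sigma$.

The best reply of player $N$ is $b(\nu)-\mathbf 1^T\nu\in\Omega_N$. It leaves slack $b(\nu)\ge0$ in the constraint, and this slack vanishes exactly on $Q$. Every other player wants to lower its decision. On $Q$ none can do so. Off $Q$ each can, unless it is already at zero. This describes $\mathcal S$. For (5), choose $\theta$ with $|x^N-\mathrm{dist}(0,Q)-\theta|\ge1/2$. ∎

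*Theorem 2:* Let $N\ge2$ and $1\le V\le T/B$. For every randomized algorithm there is an instance satisfying Assumptions 1–4, with $d=1$ and $V_T^\circ\le V$, on which $\mathbb E\,Err(T)\ge cR$.

*Proof:* Let $\mathcal G_t$ be complete when $B$ divides $t$, and let it have only self-loops otherwise. Put $K=\lfloor\log_2(1+T/(BV))\rfloor\ge1$ and $\eta=(2K)^{-1/2}$.

A *cycle* consists of $2^K-1$ blocks of $B$ rounds, indexed in increasing order by $s\in2^{-K}\mathbb Z\cap(0,1)$. Say that $s$ has level $j$ if it is an odd multiple of $2^{-j}$. For such $s$, draw a fair bit $\epsilon_s$ and set
$$Q_s=\{1+\eta i2^{-j}:\ 0\le i\le2^j,\ i\equiv\epsilon_s\ (\mathrm{mod}\ 2)\}.$$
Round $t$ of block $s$ uses the game $\Gamma(Q_s,\theta_t)$, where $\theta_t$ is a fair bit. All bits are independent. Run $\lfloor V\rfloor$ cycles, and use $Q=\{1\}$ in the remaining rounds.

*A slow sequence exists.* We use the Pythagorean estimate familiar from [14]. Set $\nu(0)=\nu(1)=1$. Level by level, choose $\nu(s)\in Q_s$ nearest to the average of $\nu(s\pm2^{-j})$. The displacement from that average is at most $\eta2^{-j}$.

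Inserting this point raises the energy $\int_0^1\nu'^2$ of the piecewise linear interpolant by at most $2\eta^22^{-j}$. Level $j$ has $2^{j-1}$ points, so the final energy is at most $K\eta^2=1/2$. By Cauchy–Schwarz, $\nu$ has length at most $2^{-1/2}$. The GNEs $(\nu,0,-\nu)$ thus travel at most $1$ per cycle, and $V_T^\circ\le V$ for all values of the bits.

*The error is large.* Only player $N$ observes the bits. Hence, throughout block $s$, the decision $x_t^1$ is independent of $\epsilon_s$. The two possible sets $Q_s$ are $\eta2^{-j}\le1/2$ apart. Also, $\theta_t$ is independent of $(x_t,Q_s)$. By (5), each round of a level-$j$ block has expected error at least $\eta2^{-j}/4$.

A cycle therefore costs at least $\eta BK/8\ge cB\sqrt K$ in expectation. Some realization of the bits gives the claim. ∎

### D. Deterministic Algorithms

In a market game, averaging is harmless as long as the aggregate is nearly fixed.

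*Lemma 4:* Let Assumptions 1, 3 and 4 hold. If a random point $X\in\Omega$ takes finitely many values and $\sigma(X)$ stays in a cube of side $r$, then
$$\mathrm{dist}(\mathbb EX,\mathcal S_t)\le C\big(r+\mathbb E\,\mathrm{dist}(X,\mathcal S_t)\big).$$

*Proof:* Let $\ell^i(\nu)\in\Omega_i$ solve $\nabla J_t^i(\ell^i,\nu)(z-\ell^i)\ge0$ for all $z\in\Omega_i$. This is the replacement function of aggregative game theory [15]. It is unique and $(L/\mu)$-Lipschitz.

At a feasible $x$, player $i$ gains from a small increase within $\Omega_i$ exactly when $x^i<\ell^i(\sigma(x))$. It gains from a small decrease exactly when $x^i>\ell^i(\sigma(x))$. The coupled constraint always permits an increase, and it permits a decrease only when it is slack. Hence $\mathcal S_t$ is the union over $\nu$ of the polytopes
$$P(\nu)=\Big\{x\in\Omega:\ \Psi x=\nu,\ x\ge\ell(\nu),\ \mathbf 1^Tx=\max\big\{\textstyle\sum_iD_t^i,\ \mathbf 1^T\ell(\nu)\big\}\Big\}.\tag{6}$$
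In particular $\mathcal S_t$ is closed. These polytopes share one constraint matrix, and their right-hand sides are Lipschitz in $\nu$. By Hoffman's bound, $\mathrm{dist}(y,P(\nu_0))\le C\|\sigma(y)-\nu_0\|$ whenever $y\in\mathcal S_t$ and $P(\nu_0)\ne\emptyset$.

Let $X'$ be a GNE nearest to $X$, and put $\varepsilon=\mathbb E\|X-X'\|$. Choose a realization $(x,x')$ with $\|x-x'\|\le\varepsilon$, and let $\nu_0=\sigma(x')$. Then $\mathbb E\|\sigma(X')-\nu_0\|\le C(r+\varepsilon)$, and so $\mathbb E\,\mathrm{dist}(X,P(\nu_0))\le C(r+\varepsilon)$. Jensen's inequality for the convex set $P(\nu_0)\subset\mathcal S_t$ finishes the proof. ∎

*Theorem 3:* Let $1\le d<N$ and $1\le V\le T/B$. Consider instances satisfying Assumptions 1–4 with $V_T^\circ\le V$.

(i) A deterministic algorithm achieves $Err(T)\le CT^{d/(d+1)}R^{1/(d+1)}$.

(ii) Every deterministic algorithm has $Err(T)\ge cT^{d/(d+1)}V^{1/(d+1)}$ on some such instance, even with complete graphs.

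*Proof:* (i) Partition $\mathbb R^d$ into cubes of side $r=(R/T)^{1/(d+1)}\le1$. Run Algorithm 1 as in Corollary 1(ii), but do not sample. Instead, find the cube most likely to contain $\sigma(X_t)$, with a fixed rule for ties, and play the conditional mean of $X_t$ given this event. The event has probability at least $cr^d$. Lemma 4 and Corollary 1 give $Err(T)\le C(rT+r^{-d}R)$.

(ii) We adapt the classical adversary for task systems [7]. Let $r$ be the largest reciprocal of a positive even integer with $3Tr^{d+1}\le V$. Then $r\ge c(V/T)^{1/(d+1)}$.

Let $Q_t$ be the grid $\{1,1+r,\dots,2-r\}^d$ with one point nearest to $\sigma(x_t)$ removed. Choose $\theta_t$ so that (5) holds, and use the game $\Gamma(Q_t,\theta_t)$. Since the algorithm is deterministic, this sequence can be fixed in advance. Every round costs at least $r/2$.

Split the grid into $r^{-d}/2$ pairs of points adjacent in the first coordinate. Some pair loses a point in at most $2Tr^d$ rounds. Staying in that pair and switching only when necessary gives $V_T^\circ\le2\sqrt2\,Tr^{d+1}\le V$. ∎

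*Remark 3:* Both lower bounds also hold for $\sum_{t,i}|f_t^i(x_t^i,y_t^{-i})-f_t^i(y_t)|$, minimized over all GNE sequences $y_t$. Indeed, for the $\theta$ chosen in Lemma 3, each round contributes at least $\kappa/4$ times the right side of (5). We claim no such lower bound for the signed sums $Reg_i$.

## IV. EXAMPLE

Consider the six wind farms of [1, Section IV], with the total demand held at its mean $D=57.5$. In the notation of that section,
$$\nabla J_t^i(x^i,\nu)=\tilde\beta_{i,t}+(2\tilde\gamma_{i,t}+\tfrac16)x^i+\nu-\iota_{i,t}.$$
The profile $y=(11,8,5,13,12.5,8)$ respects the output limits and meets the demand exactly. At $y$, the first two terms sum to more than $75$ for all $i$ and $t$, while $\iota_{i,t}-\nu<71$. Every farm would like to produce less, and none is allowed to. Thus $y$ is a GNE in every round, and $V_T^\circ=0$.

Here $\ell$ is nonincreasing and $\ell(D/6)\le y$, so (6) shows that every GNE meets the demand exactly. Farms 1 and 2 then have negative marginal cost at their lower limits, and their upper limits exceed $D$. Both are therefore interior. At the variational GNE their marginal costs agree, which gives
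$$\tfrac{25}6x_t^1-\tfrac{49}6x_t^2=-15+1.5\sin(t/4)-3\sin(t/3).$$
So the variational path length is of order $T$, and bounds based on it give nothing sublinear. Corollary 1(i) gives expected error $O(B)$.

In this example the GNE sets are convex, so convex body chasing [6] also applies. Lemma 3 shows that convexity can fail once the constraint no longer determines the aggregate.

## V. CONCLUSIONS

With unrestricted messages and fixed dimensions, not knowing which GNE sequence is slow costs randomized players a factor of order $\sqrt{\log(2T/(BV))}$, and this factor is unavoidable. Deterministic players lose a power of $T/V$, even in strongly monotone markets. It remains open whether messages of fixed size can attain the randomized rate, and whether the logarithm in Theorem 3(i) can be removed.

## APPENDIX

Write $\mathbb E_j$ for expectation given $p_1,\dots,p_j$, and put
$$v_j(y)=-W(y)-\sum_{l\le j}r_lU((y-p_l)/r_l).$$
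Both proofs use three facts about (2)–(3).

*Support.* Finiteness of $u_{K+1}$ forces $\|x-p_l\|_\infty<\pi r_l/2$ for all $l\le K$. Recall that $\mathcal X$ is bounded and $r_K$-separated. So there are $A,M\ge1$, depending only on $k$ and $\operatorname{diam}\Omega$, with the following property for $1\le j\le K+1$. Given $p_1,\dots,p_{j-1}$, the set $\{p_j:u_j>-\infty\}$ has $\lambda_j$-measure at most $M$, and $X$ ranges over a set of diameter at most $Ar_j$.

*Comparison.* Clearly $u_K\ge v_K(y)$ for $y\in\mathcal X$. Since $\int e^{-U}=(3\pi/8)^k\ge1$, backward induction gives
$$u_j\ge v_j(y)\qquad(0\le j\le K,\ y\in\mathcal X).\tag{7}$$

*Differentiation.* Suppose $u_{K+1}$ depends on a real parameter, with bounded first and second derivatives, denoted by dots. Differentiating (3) twice and iterating gives
$$\dot u_j=\mathbb E_j\dot u_{K+1},\qquad \ddot u_j=\mathbb E_j\Big[\ddot u_{K+1}+\sum_{l=j+1}^{K+1}\frac{(\dot u_l-\dot u_{l-1})^2}{r_l}\Big].\tag{8}$$

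### A. Proof of Lemma 1

Monotonicity is clear. The support bound gives $u_0\le-\min W+\log M$, and (7) gives $u_0\ge-\min W$.

Let $\varphi(\alpha)=\Phi(W+\alpha h)$, and take expectations under $\mathbb P_{W+\alpha h}$. By (8),
$$\varphi'=\mathbb Eh(X),\qquad-\varphi''\le\sum_{l=1}^{K+1}\frac1{r_l}\,\mathbb E\operatorname{Var}\big(h(X)\mid p_1,\dots,p_{l-1}\big).$$
Let $h_0$ be the least value of $h$ on the conditional range of $X$. Then $0\le h(X)-h_0\le\min\{h(X),Ar_l\}$. Summing two geometric series, we get
$$-\varphi''\le\mathbb E\sum_l\frac{\min\{h(X),Ar_l\}^2}{r_l}\le4A\,\mathbb Eh(X)=4A\varphi'.$$
Hence $\varphi'(\alpha)\ge e^{-4A\alpha}\varphi'(0)$. Integrate over $[0,1]$. ∎

### B. Proof of Lemma 2

Put $Z_j=(X-p_j)/r_j$ and $Y_j=\nabla U(Z_j)$ for $j\le K$.

*Step 1: the slopes cancel.* We show that
$$\Big(\mathbb E\max_{J\le K}\Big\|\sum_{j\le J}Y_j\Big\|^2\Big)^{1/2}\le17\sqrt{kK}.\tag{9}$$
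The function $\phi=-4\log\cos$ satisfies $\phi''=4+\phi'^2/4$. To apply (8), first replace it by the function $\phi_\beta$, $0<\beta<\pi/2$, defined on $\mathbb R$ by $\phi_\beta(0)=\phi_\beta'(0)=0$ and
$$\phi_\beta''(z)=\phi''(\min\{|z|,\beta\})\,\min\{1,[1+\beta-|z|]_+\}.$$
This function has bounded first and second derivatives and satisfies $\phi_\beta''\le4+\phi_\beta'^2/4$. It grows linearly, so all integrals in (3) are finite.

Fix $j$ and a coordinate $a$, and replace $p_j$ by $p_j+\alpha e_a$ in (2). At $\alpha=0$ we have $\dot u_{K+1}=\partial_aU(Z_j)$ and $\ddot u_{K+1}=-\partial_a^2U(Z_j)/r_j$. Since $\lambda_j$ is translation invariant, $u_{j-1}$ does not depend on $\alpha$.

Put $\xi_{j,l}=\mathbb E_lY_j-\mathbb E_{l-1}Y_j$. Applying (8) to $u_{j-1}$ for every $a$ gives $\mathbb E_{j-1}Y_j=0$ and
$$\sum_{l=j}^{K+1}2^{l-j}\,\mathbb E\|\xi_{j,l}\|^2=\mathbb E\sum_a\partial_a^2U(Z_j)\le4k+\tfrac14\mathbb E\|Y_j\|^2.$$
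By orthogonality, $\mathbb E\|Y_j\|^2=\sum_{l\ge j}\mathbb E\|\xi_{j,l}\|^2$, which is at most the left side. So the left side is at most $6k$, and $\mathbb E\|\xi_{j,j+i}\|^2\le6k2^{-i}$. Here $\xi_{j,l}=0$ for $l>K+1$.

For each fixed $i\ge0$, the sums $\sum_{j\le J}\xi_{j,j+i}$ form a martingale in $J$. By Doob's inequality, their maximal norm has $L^2$ norm at most $2\sqrt{6kK2^{-i}}$. Since $Y_j=\sum_{i\ge0}\xi_{j,j+i}$, summing over $i$ gives (9) for $\phi_\beta$.

As $\beta\uparrow\pi/2$, the modified barriers increase to $U$. By dominated convergence, every $u_j$ converges to its unmodified value. Hence the joint density $\prod_jq_j$ and the slopes converge wherever the unmodified $u_{K+1}$ is finite. Fatou's lemma proves (9).

*Step 2: $X$ avoids the edges of the windows.* We show that for $0<\gamma\le2^{-1/2}$ and all $j,a$,
$$\mathbb P_W\big(\chi(Z_{j,a})<\gamma\big)\le8\gamma^4.\tag{10}$$
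Condition on $p_1,\dots,p_{j-1}$. For $\omega:\mathcal X\to[0,\infty)$, define $u_l^\omega$, $l\ge j$, by (2)–(3) with $U((x-p_j)/r_j)$ replaced by $-\log\omega(x)$. Put $H(\omega)=e^{u_j^\omega/r_j}$. This functional does not depend on $p_j$.

The function $e^{u_{K+1}^\omega/r_j}$ is $\omega(x)$ times a nonnegative weight. For $l>j$, the function $e^{u_{l-1}^\omega/r_j}$ is the $L^{r_j/r_l}(\lambda_l)$ norm of $e^{u_l^\omega/r_j}$. Thus $H$ is monotone, positively homogeneous and subadditive.

Let $\omega_p(x)=e^{-U((x-p)/r_j)}$, so that the density of $p_j$ at $p$ is proportional to $H(\omega_p)$. Let $\tilde\omega_p(x)$ be $\omega_p(x)$ times the indicator of $\chi((x-p)_a/r_j)<\gamma$. Given $p_j=p$, the ratios $I_l=\exp((u_l^{\tilde\omega_p}-u_l)/r_j)$ satisfy
$$I_{l-1}=\big(\mathbb E_{l-1}I_l^{r_j/r_l}\big)^{r_l/r_j}\ge\mathbb E_{l-1}I_l\qquad(l>j).$$
Moreover $I_{K+1}$ is the indicator of the event in (10). So this event has conditional probability at most $I_j=H(\tilde\omega_p)/H(\omega_p)$.

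If $0<\chi(z)<\gamma$, then one of the numbers $\chi(z\pm\pi/2)^4$ is at least $1/4$. With $s=\pi r_je_a/2$, it follows that $\tilde\omega_p\le4\gamma^4(\omega_{p+s}+\omega_{p-s})$. Therefore
$$\int H(\tilde\omega_p)\,dp\le8\gamma^4\int H(\omega_p)\,dp,$$
which proves (10).

*Step 3: there is no steep descent.* Put $\gamma=(64kK)^{-1/4}$ and $\delta=1/(8M(K+1))$. The support bound gives $\mathbb P_W(q_l<\delta)\le M\delta$. Combine this with (9) and (10). With probability at least $1-\frac19-\frac18-\frac18>\frac12$,
$$\max_J\Big\|\sum_{l\le J}Y_l\Big\|\le51\sqrt{kK},\qquad\min_{l,a}\chi(Z_{l,a})\ge\gamma,\qquad\min_lq_l\ge\delta.$$
Work on this event. Fix $y\in\mathcal X$ with $y\ne X$, and let $\rho=\|y-X\|\ge r_K$. For $0\le j\le K$, the inequality $U\ge0$ and (7) give
$$v_j(X)\ge u_{K+1}=u_j+\sum_{l>j}r_l\log q_l\ge v_j(y)-r_j\log(1/\delta).$$
Rearranging,
$$W(X)-W(y)\le\sum_{l\le j}r_l\Big[U\Big(Z_l+\frac{y-X}{r_l}\Big)-U(Z_l)\Big]+r_j\log\frac1\delta.\tag{11}$$

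Choose the largest $j\ge1$ with $r_j\ge2\rho/\gamma$, or $j=0$ if there is none. Then $j<K$ and $r_j<4\rho/\gamma$. For $l\le j$, every cosine is at least $\gamma/2$ on the segment from $Z_l$ to $Z_l+(y-X)/r_l$. The Hessian of $U$ there has norm at most $16/\gamma^2$. By Taylor's formula, the sum in (11) is at most
$$\Big\langle\sum_{l\le j}Y_l,\,y-X\Big\rangle+\frac{8\rho^2}{\gamma^2}\sum_{l\le j}\frac1{r_l}\le\Big(51\sqrt{kK}+\frac8\gamma\Big)\rho.$$
Consequently
$$W(X)-W(y)\le\Big(51\sqrt{kK}+\frac{8+4\log(1/\delta)}\gamma\Big)\rho.$$
The second term in the bracket is $O(K^{1/4}\log2K)$. So the bracket is at most $C_0\sqrt K/2$ for a suitable $C_0$, and $X\in G(W)$. ∎
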